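\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\spec}{spec}
\newcommand*{\set}[1]{\lbrace#1\rbrace}
\newcommand*{\herm}{^*}
\newcommand*{\norm}[1]{\lVert#1\rVert_2}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Block Estimates for One Step of Subspace Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the block estimates of Liu, Shan, and Shao for one
step of subspace iteration.
They concern an orthonormal basis of \(\Span(AX)\), where \(A\) is a
nonsingular Hermitian matrix and the \(n\times\ell\) matrix \(X\) has a
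nonsingular component along the \(\ell\) leading eigenvectors.
The original proof computes the basis explicitly, one block after the other.
We bound the triangular factor of a block QR factorization instead, and read
off the six estimates from one matrix inequality and one orthogonality
relation.
The hypotheses are unchanged, and the resulting bounds are slightly sharper.

\medskip
\textbf{Keywords:}
Subspace iteration, block QR factorization, polar decomposition,
Rayleigh--Ritz projection, FEAST
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Subspace iteration is a classical method for computing a dominant invariant
subspace of a Hermitian matrix~\cite{Parlett1998}.
It also underlies the FEAST algorithm~\cite{Polizzi2009,TP2014}, in which the
iterated matrix approximates a spectral projector.
When \(k\) eigenvectors are sought with \(\ell>k\) trial vectors, the
asymptotic convergence factor improves from
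\(\abs{\lambda_{k+1}/\lambda_k}\) to \(\abs{\lambda_{\ell+1}/\lambda_k}\).

In their work on FEAST for generalized singular values, Liu, Shan, and
Shao~\cite{LSS2024} observed that the better factor persists for a few steps
after the extra vectors are discarded.
The main theorem of their analysis, \cite[Theorem~2]{LSS2024}, describes the
subspace after one step.
It provides an orthonormal basis and bounds six blocks of its deviation from
the leading eigenvectors, keeping the error of the wanted columns separate from
that of the extra ones.
The proof carries out block Gram--Schmidt orthogonalization in closed form.
It computes two inverse square roots, a projected block, and the Gram matrix of
that block, and estimates them with a lemma on \((I+M)^{-1/2}\) and the CS
decomposition, each used twice.
We know of no shorter published proof.

Several later works are closely related.
Liu, Ma, and Shao~\cite{LMS2024} develop the observation into a
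shrink-and-expand technique for block eigensolvers and analyze its convergence.
Zhao~\cite{Zhao2026} finds the asymptotic behavior of each entry of the
orthonormal basis and of the Ritz vectors, for eigenvalues of distinct moduli
and a generic initial guess.
For a single block, it is standard that a polar decomposition makes the leading
part of the deviation quadratically small; see, e.g.,
\cite[Section~3.2]{NT2026}.

In this work we prove \cite[Theorem~2]{LSS2024} in full without computing the
basis.
As in~\cite{LSS2024}, we reduce the problem to orthonormalizing a matrix
\(B=[I,G\herm]\herm\), and we arrive at the same basis.
The difference is that we estimate \(R\), rather than \(Q\), in the
factorization \(B=QR\).
A block of \(R\) is no larger than the corresponding block column of \(B\),
whatever the preceding columns are, so both block columns can be treated at
once.
This information passes to \(Q\) because the top part of \(Q\) is \(R^{-1}\),
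a fact familiar from QR-based iterations for the polar
decomposition~\cite{NBG2010}.
The only tools needed are the existence of the QR and polar decompositions.

Section~\ref{sec:preliminary} fixes the notation, Section~\ref{sec:proof}
contains the theorem and its proof, and Section~\ref{sec:conclusions}
concludes.
The Appendix, on which the proof does not depend, treats the two companion
theorems of~\cite{LSS2024} and the convergence after the extra vectors are
discarded.

\section{Preliminaries}
\label{sec:preliminary}

\subsection{Notation}
Let \(A=U\Lambda U\herm\in\mathbb C^{n\times n}\) be Hermitian, with \(U\)
unitary, \(\Lambda=\diag\set{\lambda_1,\dotsc,\lambda_n}\), and
\(\abs{\lambda_1}\geq\dotsb\geq\abs{\lambda_n}\).
For \(1\leq k\leq\ell\leq n\) we partition
\[
U=[U_k,U_{\ell\backslash k},U_\ell^\perp],
\qquad
\Lambda=\diag\set{\Lambda_k,\Lambda_{\ell\backslash k},\Lambda_\ell^\perp}
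\]
into blocks of widths \(k\), \(\ell-k\), and \(n-\ell\), and put
\(U_\ell=[U_k,U_{\ell\backslash k}]\) and
\(\Lambda_\ell=\diag\set{\Lambda_k,\Lambda_{\ell\backslash k}}\).
Matrices with \(\ell\) columns are split after the \(k\)th column.
An empty block has norm zero.
We write \(M\preceq N\) when \(N-M\) is positive semidefinite.

\subsection{Block QR factorization}
\label{subsec:QR}
Every \(B\in\mathbb C^{n\times\ell}\) of full column rank can be written as
\begin{equation}
\label{eq:QR}
B=QR=[Q_1,Q_2]\bmat{R_{1,1} & R_{1,2} \\ 0 & R_{2,2}},
\qquad Q\herm Q=I_\ell,
\end{equation}
with \(R_{1,1}\) and \(R_{2,2}\) Hermitian positive definite.
Indeed, take a thin QR factorization \(B=Q_0R_0\), and let \(W_1\) and \(W_2\)
be the unitary polar factors of the two diagonal blocks of \(R_0\).
Then \(Q=Q_0W\) and \(R=W\herm R_0\) with \(W=\diag\set{W_1,W_2}\) are as
required.

\section{The Block Estimates}
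\label{sec:proof}

\subsection{Statement and proof}

\begin{theorem}[{\cite[Theorem~2]{LSS2024}}]
\label{thm:main}
Let \(A\) be nonsingular and Hermitian, and let
\(X=U_\ell X_1+U_\ell^\perp X_2\in\mathbb C^{n\times\ell}\) with \(X_1\)
nonsingular.
For \(1\leq k\leq\ell\), split \(X_2X_1^{-1}=[X_{3,1},X_{3,2}]\) after the
\(k\)th column and set
\[
\tilde\eta=\norm{\Lambda_\ell^\perp X_{3,1}\Lambda_k^{-1}},
\qquad
\hat\eta=\norm{\Lambda_\ell^\perp X_{3,2}\Lambda_{\ell\backslash k}^{-1}}.
\]
Then \(\Span(AX)\) has an orthonormal basis
\[
Y=U_\ell+[U_k,U_{\ell\backslash k},U_\ell^\perp]
\bmat{E_{1,1} & E_{1,2} \\ E_{2,1} & E_{2,2} \\ F_1 & F_2}
\]
whose blocks satisfy
\begin{align*}
\norm{E_{1,1}}&\leq\tfrac12\tilde\eta^2, &
E_{2,1}&=0, &
\norm{F_1}&\leq\tilde\eta, \\
\norm{E_{1,2}}&\leq\tilde\eta\hat\eta, &
\norm{E_{2,2}}&\leq\tfrac12\hat\eta^2, &
\norm{F_2}&\leq\hat\eta.
\end{align*}
\end{theorem}

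\begin{proof}
We have \(AX=UB\Lambda_\ell X_1\), where
\[
B=[B_1,B_2]=\bmat{I_k & 0 \\ 0 & I_{\ell-k} \\ G_1 & G_2},
\qquad
[G_1,G_2]=\Lambda_\ell^\perp X_2X_1^{-1}\Lambda_\ell^{-1}.
\]
Define \(\theta_j\in[0,\pi/2)\) by \(\tan\theta_j=\norm{G_j}\), so that
\(\tan\theta_1=\tilde\eta\) and \(\tan\theta_2=\hat\eta\).
Factor \(B=QR\) as in~\eqref{eq:QR}.
Then \(Y=UQ\) is an orthonormal basis of \(\Span(AX)\), and its blocks are
given by \(Q=\bmat{I_\ell+E \\ F}\).

The first \(\ell\) rows of \(B=QR\) say that \(I_\ell+E=R^{-1}\).
Hence \(E_{2,1}=0\), and \(I+E_{j,j}=R_{j,j}^{-1}\) is Hermitian positive
definite.
Since \(\norm{R_{j,j}}=\norm{Q_j\herm B_j}\leq\norm{B_j}=\sec\theta_j\) and
\(Q_j\herm Q_j=I\), we obtain
\begin{equation}
\label{eq:sandwich}
(\cos^2\theta_j)I\preceq(I+E_{j,j})^2\preceq I-F_j\herm F_j,
\qquad j=1,2.
\end{equation}
Thus the eigenvalues of \(I+E_{j,j}\) lie in \([\cos\theta_j,1]\), and
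\[
\norm{E_{j,j}}\leq1-\cos\theta_j\leq\tfrac12\tan^2\theta_j,
\qquad
\norm{F_j}\leq\sin\theta_j\leq\tan\theta_j.
\]
Finally, \(B_1=Q_1R_{1,1}\) is orthogonal to \(Q_2\), that is,
\begin{equation}
\label{eq:orth}
0=B_1\herm Q_2=E_{1,2}+G_1\herm F_2.
\end{equation}
Therefore
\(\norm{E_{1,2}}\leq\tan\theta_1\sin\theta_2\leq\tilde\eta\hat\eta\).
\end{proof}

\subsection{Sharper bounds and more blocks}
The proof makes no use of the fact that there are exactly two blocks.
Split the columns of \(\Lambda_\ell^\perp X_2X_1^{-1}\Lambda_\ell^{-1}\) into
any number of consecutive blocks \(G_j\), and let
\(\tan\theta_j=\norm{G_j}\).
The factorization~\eqref{eq:QR} and the inequality~\eqref{eq:sandwich} carry
over verbatim, and~\eqref{eq:orth} becomes \(E_{i,j}=-G_i\herm F_j\) for
\(i<j\).
Hence \(E\) is block upper triangular, with
\[
\norm{E_{j,j}}\leq1-\cos\theta_j,
\qquad
\norm{F_j}\leq\sin\theta_j,
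\qquad
\norm{E_{i,j}}\leq\tan\theta_i\sin\theta_j\quad(i<j).
\]

We remark that none of the constants in Theorem~\ref{thm:main} can be lowered.
Take \(A=U=I_3\), \(k=1\), \(\ell=2\), and \(X=B\) with \(G_1=a>0\) and
\(G_2=b>0\).
The condition \(E_{2,1}=0\) determines the columns of \(Y\) up to phases as
\[
\frac{1}{\sqrt{1+a^2}}\bmat{1 \\ 0 \\ a},
\qquad
\frac{1}{\sqrt{(1+a^2)(1+a^2+b^2)}}\bmat{-ab \\ 1+a^2 \\ b}.
\]
Other phases only increase \(\abs{E_{1,1}}\) and \(\abs{E_{2,2}}\).
As \(a,b\to0\), the ratio of each of the five nonzero blocks, in modulus, to
its bound tends to one.

\section{Conclusions}
\label{sec:conclusions}
The block estimates of~\cite{LSS2024} follow from the
inequality~\eqref{eq:sandwich} and the relation~\eqref{eq:orth}.
Once the triangular factor is bounded, no formula for the orthonormal basis is
needed, and neither is the auxiliary lemma or the CS decomposition.
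The same argument gives slightly sharper bounds and applies to any number of
blocks.

\appendix
\section{Further Discussions}
In~\cite{LSS2024}, Theorem~\ref{thm:main} is combined with two companion
theorems to explain why the fast convergence persists.
For completeness we prove them as Theorems~\ref{thm:perturbation}
and~\ref{thm:rate}, by essentially the original arguments.
We then show that the orthogonality behind~\eqref{eq:orth} can be applied
directly to the Ritz vectors.
The following bound is due to Davis and Kahan~\cite{DK1970}.

\begin{lemma}
\label{lem:gap}
Let \(M\) and \(N\) be Hermitian, with \(\spec(M)\subset[\alpha,\beta]\) and
\(\spec(N)\cap(\alpha-\delta,\beta+\delta)=\emptyset\), where \(\delta>0\).
Then \(\delta\norm{Z}\leq\norm{NZ-ZM}\) for every \(Z\) of compatible size.
\end{lemma}

\begin{proof}
After a common shift of \(M\) and \(N\) we have \([\alpha,\beta]=[-r,r]\).
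Then \((r+\delta)\norm{Z}\leq\norm{NZ}\leq\norm{NZ-ZM}+r\norm{Z}\).
\end{proof}

\begin{theorem}[{\cite[Theorem~3]{LSS2024}}]
\label{thm:perturbation}
Let \(\Lambda_\ell+[\Delta H_1,\Delta H_2]=Q\Theta Q\herm\), where
\(Q\in\mathbb C^{\ell\times\ell}\) is unitary,
\(\Theta=\diag\set{\Theta_k,\Theta_{\ell\backslash k}}\) is real diagonal, and
\(1\leq k<\ell\).
Assume that \(\spec(\Lambda_k)\subset[\alpha,\beta]\) and that
\(\spec(\Theta_{\ell\backslash k})\) avoids \((\alpha-\delta,\beta+\delta)\),
where \(\delta>0\).
Put \(\epsilon=\norm{\Delta H_1}/\delta\).
Then the blocks of \(Q\) satisfy
\(\norm{Q_{1,2}}=\norm{Q_{2,1}}\leq\epsilon\), and
\(\norm{Q_{j,j}-W_j}\leq\epsilon^2\) for some unitary \(W_1\) and \(W_2\).
\end{theorem}

\begin{proof}
The \((2,1)\) block of
\(\Theta Q\herm-Q\herm\Lambda_\ell=Q\herm[\Delta H_1,\Delta H_2]\) is
\[
\Theta_{\ell\backslash k}Q_{1,2}\herm-Q_{1,2}\herm\Lambda_k
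=[Q_{1,2}\herm,Q_{2,2}\herm]\Delta H_1,
\]
so \(\norm{Q_{1,2}}\leq\epsilon\) by Lemma~\ref{lem:gap}.
As \(Q\) is unitary,
\(\norm{Q_{1,2}}^2=1-\sigma_{\min}(Q_{j,j})^2=\norm{Q_{2,1}}^2\) for
\(j=1,2\).
A unitary polar factor \(W_j\) of \(Q_{j,j}\) therefore satisfies
\(\norm{Q_{j,j}-W_j}=1-\sigma_{\min}(Q_{j,j})
\leq1-\sigma_{\min}(Q_{j,j})^2\leq\epsilon^2\).
\end{proof}

From now on we write
\(V=U_kV_1+U_{\ell\backslash k}V_2+U_\ell^\perp V_3\) for a matrix
\(V\in\mathbb C^{n\times k}\).
If \(V_1\) is nonsingular, the largest principal angle between \(\Span(U_k)\)
and \(\Span(V)\) is given by (see, e.g., \cite{ZK2013})
\begin{equation}
\label{eq:tan}
\tan\angle(U_k,V)=\left\lVert\bmat{V_2 \\ V_3}V_1^{-1}\right\rVert_2.
\end{equation}

\begin{theorem}[{for \(p=1\), \cite[Theorem~4]{LSS2024}}]
\label{thm:rate}
Let \(\ell<n\), \(\lambda_k\neq0\), and \(V_1\) be nonsingular.
For every integer \(p\geq1\),
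\[
\tan\angle(U_k,A^pV)
\leq\frac{\abs{\lambda_{\ell+1}}^p}{\abs{\lambda_k}^p}\tan\angle(U_k,V)
+\frac{\norm{\Lambda_{\ell\backslash k}^pV_2V_1^{-1}}}{\abs{\lambda_k}^p}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:tan} and the triangle inequality, the left-hand side is at most
\[
\bigl(\norm{(\Lambda_\ell^\perp)^pV_3V_1^{-1}}
+\norm{\Lambda_{\ell\backslash k}^pV_2V_1^{-1}}\bigr)\norm{\Lambda_k^{-p}}.
\]
Now use \(\norm{V_3V_1^{-1}}\leq\tan\angle(U_k,V)\).
\end{proof}

It remains to show that \(V_2\) is small relative to \(V_3\) when \(V\)
consists of Ritz vectors.
In~\cite{LSS2024} this step is argued informally, by comparing upper bounds for
the two blocks.
The next theorem bounds one block by the other.
Its gap separates the retained Ritz values from exact eigenvalues, so it is not
the gap of Theorem~\ref{thm:perturbation}.
Related analyses of the error components of Ritz vectors appear
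in~\cite{Nakatsukasa2020}, \cite[Section~5]{LMS2024}, and~\cite{Zhao2026}, and
we claim no priority for the effect itself.

\begin{theorem}
\label{thm:inherit}
In the setting of Theorem~\ref{thm:main}, let \(k<\ell<n\), and let \(V\)
consist of \(k\) orthonormal Ritz vectors of \(A\) from \(\Span(AX)\).
Assume that their Ritz values lie in \([\alpha,\beta]\) and that
\(\lambda_{k+1},\dotsc,\lambda_\ell\notin(\alpha-\delta,\beta+\delta)\), where
\(\delta>0\).
Put \(\gamma=2\abs{\lambda_1}\hat\eta/\delta\).
Then \(\norm{V_2}\leq\gamma\norm{V_3}\).
If \(V_1\) is nonsingular, then for every integer \(p\geq1\),
\[
\tan\angle(U_k,A^pV)
\leq\frac{\abs{\lambda_{\ell+1}}^p+\gamma\abs{\lambda_{k+1}}^p}
{\abs{\lambda_k}^p}\tan\angle(U_k,V).
\]
\end{theorem}

\begin{proof}
Let \(\Theta=V\herm AV\).
The residual \(AV-V\Theta\) is orthogonal to \(\Span(AX)\), and hence to the
matrix \(UB_2\) from the proof of Theorem~\ref{thm:main}.
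This means that
\[
\Lambda_{\ell\backslash k}V_2-V_2\Theta
=-G_2\herm(\Lambda_\ell^\perp V_3-V_3\Theta).
\]
Since \(\norm{\Theta}\leq\abs{\lambda_1}\), Lemma~\ref{lem:gap} gives
\(\norm{V_2}\leq\gamma\norm{V_3}\).
Now let \(c=\sigma_{\min}(V_1)>0\).
From \(V\herm V=I_k\) and~\eqref{eq:tan} we get
\(\norm{V_3}\leq\sqrt{1-c^2}\) and \(\tan\angle(U_k,V)=\sqrt{1-c^2}/c\).
Thus \(\norm{V_2V_1^{-1}}\leq\gamma\tan\angle(U_k,V)\), and
Theorem~\ref{thm:rate} completes the proof.
\end{proof}

In particular, for every \(p\) with
\(\gamma\abs{\lambda_{k+1}}^p\leq\abs{\lambda_{\ell+1}}^p\), iterating the
\(k\) retained vectors \(p\) times multiplies the tangent by at most
\(2\abs{\lambda_{\ell+1}/\lambda_k}^p\).
Such \(p\) exist only when \(\hat\eta\) is small enough relative to the gap.

\begin{thebibliography}{99}

\bibitem{DK1970}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
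\emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{LMS2024}
Y.~Liu, Y.~Ma, and M.~Shao.
On a shrink-and-expand technique for symmetric block eigensolvers.
arXiv:2409.05572, 2024.

\bibitem{LSS2024}
Y.~Liu, X.~Shan, and M.~Shao.
A contour integral-based algorithm for computing generalized singular values.
arXiv:2401.00121, 2024.

\bibitem{Nakatsukasa2020}
Y.~Nakatsukasa.
Sharp error bounds for Ritz vectors and approximate singular vectors.
\emph{Math. Comp.}, 89:1843--1866, 2020.

\bibitem{NBG2010}
Y.~Nakatsukasa, Z.~Bai, and F.~Gygi.
Optimizing Halley's iteration for computing the matrix polar decomposition.
\emph{SIAM J. Matrix Anal. Appl.}, 31:2700--2720, 2010.

\bibitem{NT2026}
Y.~Nakatsukasa and Z.~Tang.
Finding accurate eigenvalues and eigenvectors of positive semi-definite
matrices given a subspace.
arXiv:2605.05043, 2026.

\bibitem{Parlett1998}
B.~N. Parlett.
\emph{The Symmetric Eigenvalue Problem}.
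SIAM, Philadelphia, 1998.

\bibitem{Polizzi2009}
E.~Polizzi.
Density-matrix-based algorithm for solving eigenvalue problems.
\emph{Phys. Rev. B}, 79:115112, 2009.

\bibitem{TP2014}
P.~T.~P. Tang and E.~Polizzi.
FEAST as a subspace iteration eigensolver accelerated by approximate spectral
projection.
\emph{SIAM J. Matrix Anal. Appl.}, 35:354--390, 2014.

\bibitem{Zhao2026}
M.~Zhao.
Element-wise convergence behavior of subspace iteration.
arXiv:2609.21540, 2026.

\bibitem{ZK2013}
P.~Zhu and A.~V. Knyazev.
Angles between subspaces and their tangents.
\emph{J. Numer. Math.}, 21:325--340, 2013.

\end{thebibliography}

\end{document}
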